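# THE IRONY IS EXACT: IMMEDIATE STOPPING MEASURES THE FIDELITY OF POWER SAMPLING

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent work shows that sampling importance resampling (SIR) returns more empty responses as it approaches the power distribution of a language model (Anonymous, 2026). Power-SMC also returns empty responses, but it resamples during generation, so they could come from either the target or the sampler. We ask what the rate of immediate stopping says about fidelity. For Power-SMC with multinomial resampling at fixed positions, we prove that the separation distance to the power distribution is exactly one minus the ratio of the sampler's stopping rate to the target's. The same identity holds for SIR and Metropolis–Hastings. We then prove that every additional particle strictly increases immediate stopping and strictly reduces this distance. At every prefix, the probability of ending the response lies between its values under token-level temperature and the power distribution. These results follow from an exact representation of Power-SMC as a rejection sampler with memory. Finally, adaptive multinomial resampling never stops more often than SIR, whereas annealing and systematic resampling can stop more often than the target itself.

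## 1 Introduction

Power sampling improves the reasoning of a language model by favoring complete responses with high likelihood (Karan & Du, 2026). Its target is intractable, so practical methods approximate it. Power-SMC does so with a population of partial responses that are weighted and resampled during generation (Azizi et al., 2026).

A better approximation can have a cost. Anonymous (2026) proves that each additional SIR candidate raises the probability of *immediate stopping*, in which the first token is EOS. In their experiments, empty responses are most common among power samplers under annealed Power-SMC, which their theory does not cover. They caution that stopping rates do not reveal which of two Power-SMC variants is closer to the target.

This leaves a natural question: **when does a higher stopping rate mean a more faithful sampler?** A stopped particle never loses weight, and each resampling step gives it another chance to multiply. Resampling could therefore create empty responses that the target would rarely produce. More particles could also help the non-empty responses, since a larger population finds rare continuations with high weight.

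We show that, with a constant exponent and multinomial resampling at fixed positions, neither effect breaks the link between stopping and fidelity. Our contributions are the following.

- No response is more under-sampled than the empty one. The stopping rate therefore determines the separation distance to the power distribution (Section 5.2).
- Immediate stopping is non-decreasing in the population size at every stage, and strictly increasing in a common population size. This extends the stopping result of Anonymous (2026) from a single selection to any number of resampling steps (Section 5.3).
- At every prefix, the EOS probability of Power-SMC lies between those of token-level temperature and the power distribution (Section 5.4).
- The identity extends to Metropolis–Hastings, and the upper bound on stopping extends to every adaptive rule with multinomial resampling. Counterexamples show what fails under annealing, systematic resampling and adaptive schedules (Section 6).

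## 2 Related Work

**Analysis of power sampling.** Empty modes are well known in machine translation (Stahlberg & Byrne, 2019). The power distribution assigns at least as much conditional probability to EOS as token-level temperature does (Anonymous, 2026), a special case of a relation due to Tomihari & Sato (2026). Talwar et al. (2026) argue that practical power samplers behave more like likelihood-guided search than like their target.

The closest results to ours concern independent complete candidates. Anonymous (2026) proves monotonicity for SIR, and Kurennoy et al. (2026) prove that independence Metropolis–Hastings dominates SIR at every budget. Both arguments use the fact that the ratio of output to target probability is a monotone function of the importance weight. Resampling removes this property.

**Finite-particle guarantees.** Andrieu et al. (2018) and Huggins & Roy (2019) give minorization and divergence bounds for conditional and ordinary sequential Monte Carlo (SMC). Golowich et al. (2026) bound the total variation error of SMC for language models and couple a backtracking sampler with a particle method. Such bounds improve with the population size, but they do not order the errors at two sizes. For Power-SMC, we identify the best minorization constant and prove that it is monotone.

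**Rejection sampling and ancestral constructions.** Implementing a resampling step by rejection is standard (Künsch, 2005; Murray et al., 2016). Exploring potential ancestors backward from one individual is the idea of the ancestral selection graph (Krone & Neuhauser, 1997). Our construction is closest in spirit to that of Lenz et al. (2015), who order and prune potential ancestors to obtain monotonicity results for a two-type Wright–Fisher diffusion. We treat finite populations with arbitrarily many types and time-varying weights. Certifying separation distance through one distinguished state is familiar from strong stationary times and halting states (Aldous & Diaconis, 1987; Lovász & Winkler, 1995).

## 3 Preliminaries

### 3.1 The power distribution and immediate stopping

**Notation.** We fix a prompt, an exponent $\alpha>1$ and a model $p$ over a finite vocabulary. A response ends at an EOS token from a set $\mathcal T$ or at length $T$. We pad responses deterministically to length $T$ and consider only responses and prefixes of positive probability. For a prefix $u$, define

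$$z(u)=\sum_v p(v|u)^\alpha\in(0,1],\qquad q(v|u)=\frac{p(v|u)^\alpha}{z(u)}.$$

Thus $q$ is token sampling at temperature $1/\alpha$, and $z(u)=1$ once $u$ contains EOS. The power distribution $\pi\propto p^\alpha$ satisfies

$$\pi(y)=\frac{q(y)\rho(y)}{Z},\qquad \rho(y)=\prod_{t=2}^T z(y_{<t}),\qquad Z=\mathbb E_q[\rho].$$

The factor at $t=1$ is common to all responses and has been dropped.

Let $\mathcal E$ be the event that the first token is EOS. Then $\rho=1$ on $\mathcal E$, so $\pi(\mathcal E)=q(\mathcal E)/Z$. We assume throughout that $q(\mathcal E)>0$ and $Z<1$. These are the hypotheses of Corollary 3 in Anonymous (2026), and they hold for softmax models with $T\ge2$.

**Fidelity.** The *separation distance* of an output distribution $\mu$ is

$$\mathsf{sep}(\mu)=\max_y\Big(1-\frac{\mu(y)}{\pi(y)}\Big).$$

Equivalently, $1-\mathsf{sep}(\mu)$ is the largest weight that $\pi$ can have as a mixture component of $\mu$. In particular, the total variation distance satisfies $\mathsf{TV}(\mu,\pi)\le\mathsf{sep}(\mu)$.

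### 3.2 Sampling algorithms

**Power-SMC with a fixed schedule.** Positions $0=t_0<t_1<\dots<t_K=T$ divide generation into $K$ stages. A *stage-$s$ prefix* has length $t_s$. Let $Q_s$ be the kernel that generates block $s$ from $q$, and define the block weight

$$g_s(v)=\prod_{t=\max(2,\,t_{s-1}+1)}^{t_s}z(v_{<t})\in(0,1].$$

Stage 1 draws $N_1$ independent particles from $Q_1$. Each of the $N_{s+1}$ particles at stage $s+1$ independently selects a stage-$s$ parent with probability proportional to $g_s$ and extends it by $Q_{s+1}$. This is multinomial resampling. The output is a stage-$K$ particle selected with probability proportional to $g_K$.

We write $\mu_N$ for the output distribution when every $N_s=N$. The case $K=1$ is SIR, with output distribution $\mu_N^{\mathsf{SIR}}$.

**Variants of Power-SMC.** An *adaptive* rule uses $N$ particles and decides from the history whether to resample after each position. The *ESS rule* resamples when the current weights satisfy $(\sum_i w_i)^2/\sum_i w_i^2<N/2$.

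*Systematic resampling* draws one uniform $U\in(0,1)$. It gives particle $i$ one copy for each point of $U+\mathbb Z$ in $(C_{i-1},C_i]$, where $C_i=N\sum_{j\le i}w_j/\sum_j w_j$.

*Annealing* uses temperature $1/\alpha_t$ and intermediate target $p(y_{1:t})^{\alpha_t}$ at position $t$, with $\alpha_t$ increasing to $\alpha$.

**Metropolis–Hastings (MH).** The chain starts from $q$. An update keeps a prefix whose length is uniform on $\{0,\dots,T-1\}$ and regenerates the rest from $q$. It accepts the proposal $y'$ with probability $\min\{1,\rho(y')/\rho(y)\}$.

## 4 Motivation: What resampling changes

A small tree shows why the analysis of SIR does not carry over. Take $\alpha=2$ and $T=3$, with the first token uniform on $\{\mathrm{EOS},A,B\}$. Branch $A$ has a fair binary choice at position 2, and branch $B$ has one at position 3. All other tokens are deterministic. Every non-empty response has weight $1/2$, and $\pi$ gives the three branches probabilities $(1/2,1/4,1/4)$.

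*Table 1: Output probability divided by target probability, by exact enumeration. Power-SMC resamples after position 2.*

| Sampler | Empty | Branch $A$ | Branch $B$ |
|---|---|---|---|
| Token temperature ($N=1$) | 0.667 | 1.333 | 1.333 |
| SIR, $N=2$ | 0.815 | 1.185 | 1.185 |
| SIR, $N=3$ | 0.874 | 1.126 | 1.126 |
| Power-SMC, $N=2$ | 0.778 | 1.103 | 1.342 |
| Power-SMC, $N=3$ | 0.839 | 1.064 | 1.259 |

Power-SMC treats $A$ and $B$ differently although their weights agree. The error on $B$ even grows when the second particle is added. The empty response behaves more regularly: its ratio is the smallest, increases with $N$, and stays below the ratio for SIR. We prove that these three properties hold for every model.

**Takeaway 1.** After resampling, the importance weight no longer determines how well a response is sampled.

## 5 Fidelity and Stopping: Through the Lens of Rejection Sampling

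Throughout this section, $\mu$ is the output distribution of Power-SMC with a fixed schedule.

### 5.1 A rejection sampler with memory

We generate a particle only when it is needed. Stage $s$ has $N_s$ slots, initially empty, whose contents persist between calls to the following routines.

> $\mathrm{New}(1)$ returns a draw from $Q_1$.
>
> $\mathrm{New}(s+1)$, for $1\le s\le K$, repeats two steps until a test passes.
>
> 1. **Pick** a stage-$s$ slot uniformly. If it is empty, fill it by calling $\mathrm{New}(s)$.
> 2. **Test** its content $v$. The test passes with probability $g_s(v)$.
>
> It then returns a draw from $Q_{s+1}(\cdot|v)$, or $v$ itself if $s=K$.

A *run* is one call to $\mathrm{New}(K+1)$. Let $M\le N_1$ be the number of calls it makes to $\mathrm{New}(1)$.

**Lemma 1.** *A run makes finitely many tests in expectation, and its output has distribution $\mu$.*

When a test passes before the last stage, the extended prefix fills a slot at the next stage and is tested immediately. Generation therefore continues along one response until a test fails. After a failure, exact rejection sampling would return to the root, whereas this sampler may resume from a stored prefix.

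### 5.2 The stopping rate determines fidelity

Call a run *clean* if no test fails after its last call to $\mathrm{New}(1)$.

**Theorem 2 (Stopping and separation).** *For every schedule and all population sizes,*

$$1-\mathsf{sep}(\mu)=\frac{\mu(\mathcal E)}{\pi(\mathcal E)}=Z\,\mathbb E[M]=\mathbb P(\text{the run is clean}).\tag{1}$$

*Conditioned on a clean run, the output has distribution exactly $\pi$. Moreover,*

$$\pi(\mathcal E)\,\mathsf{sep}(\mu)\le\mathsf{TV}(\mu,\pi)\le\mathsf{sep}(\mu).$$

Every response receives its correct share of the clean runs. A non-empty response can receive further mass from second attempts. An empty response cannot, because its first attempt never fails.

For two such samplers on the same prompt, the one that stops more often is therefore closer to $\pi$ in separation distance. This comparison requires no knowledge of $Z$. Whether a run is clean is also observable, so the distance itself can be estimated.

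Separation is a demanding criterion, since (1) gives $\mathsf{sep}(\mu)\ge1-N_1Z$. It is comparable to TV whenever the empty response carries a substantial part of the target mass.

### 5.3 More particles, more stopping

**Theorem 3 (Monotonicity in the population size).** *For a fixed schedule, $M$ is stochastically non-decreasing in each of $N_1,\dots,N_K$. Adding a particle at any stage therefore cannot decrease $\mu(\mathcal E)$ or increase $\mathsf{sep}(\mu)$. With a common population size,*

$$q(\mathcal E)=\mu_1(\mathcal E)<\mu_2(\mathcal E)<\cdots<\pi(\mathcal E),\qquad \mu_N(\mathcal E)\to\pi(\mathcal E),$$

*and $\mathsf{sep}(\mu_N)$ decreases strictly to zero.*

The proof compares the lists of prefixes that two samplers pass from one stage to the next. The smaller sampler revisits slots more often. We couple the two so that its list contains the larger sampler's list as a subsequence at every stage. It thus makes every attempt that the larger sampler makes, along with extra ones, before it needs another draw from the root. Fewer draws from the root give fewer chances to draw EOS.

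The argument uses only that the weights are positive and that particles in $\mathcal E$ always have the largest weight. It therefore also applies to a Wright–Fisher population with independently sampled founders. If an allele is always fittest and is neither created nor destroyed by mutation, its expected frequency is non-decreasing in the size of every earlier generation. The competing types may mutate and change fitness arbitrarily.

### 5.4 Stopping at every prefix

The empty response is a truncation of every response. The next result extends its role to all truncations.

**Theorem 4 (Truncations are relatively under-sampled).** *Let $u$ be a prefix without EOS and with $|u|<T$. If the response $y'$ consists of $u$ followed by EOS, then every response $y$ extending $u$ satisfies*

$$\frac{\mu(y')}{\pi(y')}\le\frac{\mu(y)}{\pi(y)}.$$

*The conditional probabilities that the token after $u$ is EOS satisfy*

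$$q(\mathcal T|u)\le\mu(\mathcal T|u)\le\pi(\mathcal T|u).$$

Proposition 2 of Anonymous (2026) compares the two outer terms. Theorem 4 places every finite population between them.

**Takeaway 2.** With a fixed schedule and multinomial resampling, the tendency to stop comes from the power distribution. Approximation error can only weaken it.

## 6 Stopping in Practical Samplers

### 6.1 Metropolis–Hastings and adaptive resampling

The identity between stopping and separation also holds for MH. The proof adapts the classical minorization argument for independence samplers (Liu, 1996; Mengersen & Tweedie, 1996).

**Proposition 5.** *After $k\ge0$ MH updates, the output distribution satisfies*

$$\mathsf{sep}(\mu_k^{\mathsf{MH}})=1-\frac{\mu_k^{\mathsf{MH}}(\mathcal E)}{\pi(\mathcal E)}=(1-Z)\Big(1-\frac ZT\Big)^k.$$

Stopping rates therefore rank SIR, MH and fixed-schedule Power-SMC on a common scale. For adaptive schedules, a one-sided statement remains.

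**Theorem 6 (Adaptive resampling).** *Let $\mu$ be the output distribution of Power-SMC with $N$ particles, a constant exponent and multinomial resampling under any adaptive rule, including the ESS rule. Then*

$$q(\mathcal E)\le\mu(\mathcal E)\le\mu_N^{\mathsf{SIR}}(\mathcal E)<\pi(\mathcal E),\qquad \mathsf{sep}(\mu)\ge\mathsf{sep}(\mu_N^{\mathsf{SIR}}).$$

No choice of resampling times improves on SIR in separation distance. The stopping rate of any of these samplers also gives two certificates. If empty responses are incorrect, exact power sampling has accuracy at most $1-\mu(\mathcal E)$. Any other sampler $\nu$ has $\mathsf{TV}(\nu,\pi)\ge\mu(\mathcal E)-\nu(\mathcal E)$.

### 6.2 When stopping and fidelity diverge

**Proposition 7.** *Fix $\alpha>1$.*

*(a) **Annealing.** Fix exponents $1\le\alpha_1\le\dots\le\alpha_L=\alpha$ with $\alpha_1<\alpha$, and use the ESS rule. There are models indexed by $N$ for which the stopping rate of the annealed sampler tends to 1 while $\pi(\mathcal E)$ tends to 0.*

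*(b) **Systematic resampling.** For every sufficiently large $N$, there is a model with $T=3$ for which one systematic resampling step after position 2 gives $\mu(\mathcal E)>\pi(\mathcal E)$.*

*(c) **Adaptive schedules.** For every sufficiently large even $N$, there is a model with $T=3$ for which the ESS rule with multinomial resampling stops less often with $N+1$ particles than with $N$.*

Part (a) confirms the caution of Anonymous (2026) about annealing. The excess in (b) is small. It comes from correlations between offspring counts, a known weakness of systematic resampling (Douc et al., 2005).

The default configuration of Azizi et al. (2026) combines all three features, so our guarantees do not cover it. Disabling annealing and using multinomial resampling restores Theorem 6. Fixing the schedule as well restores all of Section 5.

**Takeaway 3.** Annealing and systematic resampling can create empty responses in excess of the target. The timing of multinomial resampling cannot.

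## 7 Conclusion

We asked when more immediate stopping indicates a more faithful power sampler. For SIR, MH and fixed-schedule multinomial Power-SMC, the stopping rate determines the separation distance exactly. A rejection representation showed that each added particle increases both stopping and fidelity in this sense, and that the sampler never exceeds the target's EOS probability at any prefix. We make no claim that TV or overall accuracy is monotone. It remains open whether systematic resampling can exceed the target's stopping rate when triggered only by the ESS rule.

## A Proofs and Supporting Calculations

Each routine has its own independent sequences of picks, test variables and random numbers for generating tokens. A test of $v$ passes when its uniform test variable is at most $g_s(v)$. We regard the output as a population of size $N_{K+1}=1$.

### A.1 The representation and the identity

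**Proof of Lemma 1.** Let $S_s$ be the sequence returned by $\mathrm{New}(s)$ if it is called indefinitely. We show by induction that its first $N_s$ entries have the law of the stage-$s$ population, which is exchangeable. This is immediate for $s=1$.

The routine $\mathrm{New}(s+1)$ places the $j$th entry of $S_s$ in the $j$th distinct slot it picks. Its picks are independent of $S_s$. By exchangeability, the slot contents have the law of the stage-$s$ population even after conditioning on the picks. They are therefore independent of all the randomness of $\mathrm{New}(s+1)$.

Given these contents, successive calls are independent rejection samplers. Each selects a slot with probability proportional to $g_s$ and extends its content, which completes the induction.

A run calls $\mathrm{New}(s+1)$ at most $N_{s+1}$ times, and each call makes at most $1/\min g_s$ stage-$s$ tests in expectation. ∎

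**Proof of Theorem 2.** Condition on the history up to a call to $\mathrm{New}(1)$. The probability that the next $K$ tests all pass and produce $y$ is $q(y)\rho(y)=Z\pi(y)$. These events are disjoint for different calls because each ends the run. Summing over calls gives

$$\mathbb P(\text{clean, output }y)=Z\,\mathbb E[M]\,\pi(y).$$

This proves the statements about clean runs and shows that $\mu\ge Z\,\mathbb E[M]\,\pi$.

If $\mathrm{New}(1)$ returns an empty response, the next $K$ tests pass with probability one. Every run with output in $\mathcal E$ is thus clean, so equality holds on $\mathcal E$. This proves (1). Finally,

$$\mathsf{TV}(\mu,\pi)\ge\pi(\mathcal E)-\mu(\mathcal E)=\pi(\mathcal E)\,\mathsf{sep}(\mu).\qquad∎$$

### A.2 Monotonicity in the population size

We prove Theorem 3 in three steps.

**A recursion on lists.** Let $a=(a_1,\dots,a_k)$ be a list of stage-$s$ prefixes. Force the first $k$ calls to $\mathrm{New}(s)$ to return these values, and let $H_s(a)$ be the probability that the run calls $\mathrm{New}(s)$ more than $k$ times. This event depends only on $a$ and the randomness of the routines $\mathrm{New}(r)$ with $r>s$. We have $H_s(\varnothing)=1$, and $H_s(a)=0$ if $k\ge N_s$. Also,

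$$\mathbb P(M>k)=\mathbb E\,H_1(Y_1,\dots,Y_k),\qquad Y_i\overset{\text{iid}}{\sim}Q_1.\tag{2}$$

Suppose $1\le k<N_s$. Call $\mathrm{New}(s+1)$ repeatedly, halting as soon as it picks a $(k+1)$th distinct slot. The entries tested form a finite list

$$a_1,\ G_1,\ a_2,\ G_2,\ \dots,\ a_k,\ G_k,$$

where the *gap* $G_i$ consists of repeat picks among the first $i$ filled slots. The gaps are independent. Within $G_i$, a pick selects each filled slot with probability $1/N_s$ and ends the gap with probability $(N_s-i)/N_s$.

Testing each entry and extending those that pass gives a list $O_s(a)$ of values returned by $\mathrm{New}(s+1)$. The run calls $\mathrm{New}(s)$ more than $k$ times exactly when it calls $\mathrm{New}(s+1)$ more than $|O_s(a)|$ times. Since the higher routines use independent randomness,

$$H_s(a)=\mathbb E\,H_{s+1}(O_s(a)).\tag{3}$$

**The subsequence coupling.** Let primes denote a sampler with $N'_r\ge N_r$ for $r\le K$. We claim that

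$$b\text{ is a subsequence of }a\quad\Longrightarrow\quad H_s(a)\le H'_s(b).\tag{4}$$

We use backward induction on $s$. The claim is immediate if $b$ is empty or $|a|\ge N_s$, which covers $s=K+1$. Otherwise $1\le|b|\le|a|<N_s\le N'_s$, and (3) applies to both lists.

Write $b_j=a_{i_j}$ with $i_1<i_2<\cdots$, so that $i_j\ge j$. From the gap $G_{i_j}$, delete all picks except those of the $j$ slots filled by $a_{i_1},\dots,a_{i_j}$. The remaining picks have independent uniform labels in $\{1,\dots,j\}$. Their number $L_j$ is independent of the labels and satisfies

$$\mathbb P(L_j\ge n)=\Big(\frac{j}{j+N_s-i_j}\Big)^n\ge\Big(\frac{j}{N'_s}\Big)^n.$$

The right side is the tail probability of the length of the gap $G'_j$ for $b$, whose labels are also independent and uniform on $\{1,\dots,j\}$. We can therefore couple $G'_j$ to be an initial segment of the retained part of $G_{i_j}$. These couplings can be made independently for different $j$ because they involve different gaps.

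The complete test list for $b$ is now a subsequence of the test list for $a$. Give matched tests the same test variable and the same extension. Then $O'_s(b)$ is a subsequence of $O_s(a)$. The induction hypothesis and (3) prove (4).

Taking $s=1$ and $a=b$ in (4), and then using (2), gives $\mathbb P(M>k)\le\mathbb P(M'>k)$ for every $k$.

**Strictness and convergence.** Let $M_N$ denote $M$ when all population sizes equal $N$, and let $k<N$. With probability $\prod_{j=1}^k(1-j/N)^K$, the first $k+1$ picks at each stage are distinct. This event is independent of the test variables and token draws.

On this event, each of the first $k$ failures leads to a new call to $\mathrm{New}(1)$, because an attempt from the root uses at most one pick per stage. Each such attempt fails independently with probability $1-Z$. Hence

$$\mathbb P(M_N>k)\ge(1-Z)^k\prod_{j=1}^k(1-j/N)^K.\tag{5}$$

In particular, $\mathbb P(M_{N+1}>N)>0=\mathbb P(M_N>N)$. Together with stochastic monotonicity, this gives $\mathbb E[M_{N+1}]>\mathbb E[M_N]$.

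Summing (5) and applying Fatou's lemma gives $\liminf_N\mathbb E[M_N]\ge1/Z$, while (1) gives $\mathbb E[M_N]\le1/Z$. Since $M_1=1$ and $\mu_N(\mathcal E)=q(\mathcal E)\,\mathbb E[M_N]$, the theorem follows. ∎

### A.3 Stopping at every prefix

**Proof of Theorem 4.** If EOS is impossible after $u$, all three conditional probabilities are zero. Otherwise fix $y'$. Let position $|u|+1$ lie in block $s$, let $c$ be the first $t_{s-1}$ tokens of $u$, and let $v'=y'_{1:t_s}$.

For a stage-$s$ prefix $v$, let $R(v)$ be the expected number of tests of slots containing $v$. Let $\mu(v)$ be the probability that the output extends $v$. We claim that every such $v$ extending $u$ satisfies

$$\frac{R(v)}{Q_s(v|c)}\ge\frac{R(v')}{Q_s(v'|c)},\qquad \frac{\mu(v)}{Q_s(v|c)}\le\frac{\mu(v')}{Q_s(v'|c)}.\tag{6}$$

Each ratio is a sum over histories in which a call to $\mathrm{New}(s)$ is about to extend $c$. A summand is the probability of the history times a conditional expectation, given that the call returns the stated prefix. For $R$, this is the expected number of tests of the new slot. For $\mu$, it is the probability that the output descends from that slot.

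Fix such a history and compare the runs that put $v$ and $v'$ in the slot, using the same subsequent randomness. We have $g_s(v)\le g_s(v')$, because the factors through position $|u|+1$ agree and the remaining factors for $v'$ equal one. Apart from the content of this slot, the runs therefore agree until it first passes a test in the $v'$ run.

If it never passes, the runs make the same tests and neither output descends from the slot. If it does pass, the $v'$ run outputs $y'$ without testing the slot again, since all later weights equal one. In both cases the $v'$ run tests the slot no more often than the $v$ run, and its output descends from the slot whenever the other output does. This proves (6).

Now take $v=y_{1:t_s}$, and write $f_r(y)=Q_r(y_{1:t_r}|y_{1:t_{r-1}})\,g_r(y_{1:t_r})$. A test of $v$ starts an uninterrupted sequence of passes ending in $y$ with probability $g_s(v)\prod_{r>s}f_r(y)$. These events are disjoint for different tests, so

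$$\mu(y)\ge R(v)\,g_s(v)\prod_{r>s}f_r(y).$$

Equality holds for $y'$, whose later tests cannot fail. Dividing by $\pi(y)=Z^{-1}\prod_r f_r(y)$ gives

$$\frac{\mu(y)}{\pi(y)}\ge\kappa\,\frac{R(v)}{Q_s(v|c)}\ge\kappa\,\frac{R(v')}{Q_s(v'|c)}=\frac{\mu(y')}{\pi(y')},$$

where $\kappa=Z/\prod_{r<s}f_r(y)$ depends only on $c$.

Multiplying by $\pi(y)$ and summing over $y$ extending $u$ gives $\mu(y')/\mu(u)\le\pi(y')/\pi(u)$. Multiplying the second inequality in (6) by $Q_s(v|c)$ and summing over $v$ extending $u$ gives $\mu(y')/\mu(u)\ge q(y')/q(u)$. Summing over EOS tokens finishes the proof. ∎

### A.4 Metropolis–Hastings and adaptive resampling

**Proof of Proposition 5.** Set $\varepsilon_k=(1-Z)(1-Z/T)^k$. It suffices to show that

$$\mu_k^{\mathsf{MH}}=(1-\varepsilon_k)\pi+\varepsilon_k\nu_k$$

for a distribution $\nu_k$ with $\nu_k(\mathcal E)=0$. For $k=0$, use $q=Z\pi+q(1-\rho)$.

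From any $y\notin\mathcal E$, one update reaches $y'$ with probability at least

$$\frac1T\,q(y')\min\Big\{1,\frac{\rho(y')}{\rho(y)}\Big\}\ge\frac ZT\,\pi(y').$$

For $y'\in\mathcal E$, the transition probability equals the right side, because only a full regeneration can change the first token. An update therefore maps $\nu_k$ to $(Z/T)\pi+(1-Z/T)\nu_{k+1}$ with $\nu_{k+1}(\mathcal E)=0$. It also preserves $\pi$, which completes the induction. ∎

**Proof of Theorem 6.** The share of total weight held by particles in $\mathcal E$ cannot decrease during generation, and resampling preserves its expectation. This gives $\mu(\mathcal E)\ge q(\mathcal E)$.

For the upper bound, define for each prefix $u$ of length $t\ge1$

$$h(u)=\mathbb E_q\Big[\prod_{r=t+1}^T z(Y_{<r})\,\Big|\,Y_{1:t}=u\Big].$$

Start $N$ particles with unit weights, drawn independently from a distribution $\eta$ on prefixes of length $t$. Let $F(\eta)$ be the probability of an output in $\mathcal E$ when there is no further resampling.

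The final weights $W_i\in(0,1]$ are independent and identically distributed with mean $\eta(h)=\mathbb E_\eta[h]$, and they equal one on $\mathcal E$. With $S=\sum_{i\ge2}W_i$, symmetry gives

$$1=N\,\mathbb E\frac{W_1}{W_1+S}\ge N\eta(h)\,\mathbb E\frac1{1+S}.$$

Therefore

$$F(\eta)=N\eta(\mathcal E)\,\mathbb E\frac1{1+S}\le\frac{\eta(\mathcal E)}{\eta(h)}.\tag{7}$$

We claim that every adaptive rule has stopping probability at most $F(\eta)$. We use induction on the number of remaining opportunities to resample, the case of none being immediate.

Let $n_0$ be the number of starting particles in $\mathcal E$. Continue all particles to position $T$ without resampling, and set

$$D_r=\sum_i w_r^{(i)}h\big(y^{(i)}_{1:r}\big).$$

This is a positive martingale with $D_r\ge n_0$. By convexity, $n_0/D_r$ is a bounded submartingale.

Let $\sigma$ be the position at which the rule would next resample, or $T$ if it never does. If $\sigma<T$, the resampled particles are conditionally independent draws from the weighted empirical distribution $\eta'$, and $\eta'(\mathcal E)/\eta'(h)=n_0/D_\sigma$. The induction hypothesis and (7) bound the conditional stopping probability by $n_0/D_\sigma$. If $\sigma=T$, it equals this value. Optional stopping gives

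$$\mathbb P(\text{output}\in\mathcal E)\le\mathbb E[n_0/D_\sigma]\le\mathbb E[n_0/D_T]=F(\eta).$$

Taking $\eta$ to be the first-token distribution under $q$ gives $\mu(\mathcal E)\le\mu_N^{\mathsf{SIR}}(\mathcal E)$. Theorem 3 gives the strict inequality. Finally, Theorem 2 gives

$$\mathsf{sep}(\mu)\ge1-\frac{\mu(\mathcal E)}{\pi(\mathcal E)}\ge\mathsf{sep}(\mu_N^{\mathsf{SIR}}).\qquad∎$$

### A.5 The counterexamples

We prove the three parts of Proposition 7. In (b) and (c), we specify the first-token distribution under $q$ and the later values of $z$. Any value $z\in(0,1]$ can be realized on a large enough vocabulary, by interpolating between a point mass and the uniform distribution.

**(a) Annealing.** Choose $1/\alpha<\beta_1<\beta_2<1/\alpha_1$, and set $\delta=N^{-\beta_1}$ and $\gamma=N^{-\beta_2}$. The base model stops immediately with probability $\gamma$ and otherwise follows a fixed path through position $L$. At position $L+1$, it chooses $A$ with probability $\delta$ and $B$ otherwise. At position $T=L+2$, the token after $A$ is deterministic, and the token after $B$ is uniform on $d$ options. Then

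$$\pi(\mathcal E)\le\Big(\frac{\gamma}{(1-\gamma)\delta}\Big)^\alpha\to0.$$

Since $\gamma^{\alpha_1}\to0$ and $N\gamma^{\alpha_1}\to\infty$, between 1 and $N/2$ particles stop with probability tending to one. We work on this event.

Without resampling, the ratio of a stopped weight to a continuing weight at position $t\le L$ is $(\gamma/(1-\gamma))^{\alpha_t-\alpha_1}$. At position $L+1$ it is

$$r_N=\frac{(\gamma/(1-\gamma))^{\alpha-\alpha_1}}{\delta^\alpha+(1-\delta)^\alpha}.$$

For large $N$, all these ratios are at most one, so at least $N/2$ particles share the largest weight. The effective sample size is at least $\sum_iw_i/\max_iw_i\ge N/2$, and the rule does not resample through position $L+1$.

Since $N\delta^\alpha\to0$, no particle chooses $A$ with probability tending to one. Choose $d$ so that $d^{1-\alpha}\le r_N/N^2$. The stopped particles then hold at least $N/(N+1)$ of the final weight.

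**(b) Systematic resampling.** Under $q$, let the first token be EOS with probability $x$, and $A$ or $B$ with probability $(1-x)/2$ each. Put $\varepsilon=1/N$. The factors $z$ at positions 2 and 3 are $(1-\varepsilon,1)$ on branch $A$ and $(1,\delta)$ on branch $B$. As $x,\delta\to0$ with $N$ fixed,

$$\frac{\pi(\mathcal E)}x\to\frac2{1-\varepsilon},\qquad \frac{\mu(\mathcal E)}x\to NP.$$

Here $P$ is the stopping probability when one uniformly placed particle has stopped, the others are independently $A$ or $B$ with equal probability, and $B$ has final weight zero. It suffices to prove $NP>2/(1-\varepsilon)$.

Let $m\sim\mathrm{Binomial}(N-1,1/2)$ count the $A$ particles, and call the other $n=N-m$ particles *heavy*. A heavy particle has expected offspring $1/(1-\varepsilon m/N)\in[1,2)$, and an $A$ particle has expected offspring below one. Systematic resampling rounds these values up or down. It therefore removes some number $J$ of the $A$ particles and doubles $J$ heavy particles.

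Let $I$ indicate that the stopped particle is doubled. Condition on the locations of the $A$ particles. The stopped particle is uniform among the heavy ones, so under this conditioning

$$\mathbb E[J]\ge\frac{\varepsilon mn}N,\qquad \mathbb E[I]=\frac{\mathbb E[J]}n,\qquad \mathbb E[mI+J]\ge\varepsilon m.$$

Expanding a geometric series bounds the final selection probability:

$$\frac{1+I}{1+I+m-J}\ge\frac1{m+1}+\frac{mI+J}{(m+1)(m+2)}+\frac{J^2}{(N+1)^3}.$$

We now take unconditional expectations. The binomial distribution satisfies

$$N\,\mathbb E\frac1{m+1}=2-2^{1-N},\qquad \mathbb E\frac1{(m+1)(m+2)}\le\frac4{N(N+1)}.$$

Using $\frac{m}{(m+1)(m+2)}=\frac1{m+1}-\frac2{(m+1)(m+2)}$, we obtain

$$NP\ge2+2\varepsilon-O(N^{-2})+\frac{N\,\mathbb E[J^2]}{(N+1)^3}.\tag{8}$$

To bound $\mathbb E[J^2]$, let $m_i$ count the $A$ particles among the first $i$. Then

$$\Delta:=\max_i|C_i-i|\le2\varepsilon\max_i|m_i-im/N|.$$

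The indicators of $A$ can be coupled with independent fair bits so that they differ in at most one place. Doob's maximal inequality thus gives $\mathbb E[\Delta]=O(N^{-1/2})$. If $\Delta<U<1-\Delta$, every particle has exactly one offspring, so $\mathbb P(J>0)=O(N^{-1/2})$.

Also $\mathbb E[J]\ge\varepsilon\,\mathbb E[mn]/N=\varepsilon(N-1)/4\ge1/8$. By Cauchy–Schwarz,

$$\mathbb E[J^2]\ge\frac{\mathbb E[J]^2}{\mathbb P(J>0)}\ge c\sqrt N$$

for an absolute constant $c>0$. The last term in (8) is therefore at least of order $N^{-3/2}$. Since $2/(1-\varepsilon)=2+2\varepsilon+O(N^{-2})$, the claim follows for large $N$.

**(c) Adaptive schedules.** Under $q$, give $(\mathrm{EOS},A,B)$ first-token probabilities $(1/4,1/4,1/2)$. Put $\varepsilon=N^{-2}$. The factors at positions 2 and 3 are $(1,1-\varepsilon)$ on branch $A$ and $(\delta,1)$ on branch $B$. Use $n\in\{N,N+1\}$ particles and let $\delta\to0$.

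Let $m\sim\mathrm{Binomial}(n,1/2)$ count the particles outside $B$. The event $m=0$ has probability $2^{-n}$. For $m\ge1$, the effective sample size after position 2 is at least $m$ and tends to $m$. For small $\delta$, the rule thus resamples exactly when $m<n/2$.

Let $X$ be the stopped fraction of the particles outside $B$ as they enter position 3. In the limit, for $m\ge1$,

$$\mathbb E[X|m]=\frac12,\qquad \mathbb E[X(1-X)|m]=\frac14\Big(1-\frac1m\Big)\Big(1-\frac{\mathbf 1\{m<n/2\}}n\Big).$$

The final selection stops with probability

$$\frac{X}{1-\varepsilon(1-X)}=X+\varepsilon X(1-X)+O(\varepsilon^2).$$

The limiting stopping rate is therefore

$$\frac12+\frac\varepsilon4\Big(1-\mathbb E\frac1{\max(m,1)}-\frac{\mathbb P(m<n/2)}n\Big)+O(N^{-4}).$$

Adding a particle raises $m$ by at most one, so it changes $\mathbb E[1/\max(m,1)]$ by $O(N^{-2})$. The probability $\mathbb P(m<n/2)$ is $1/2-\Theta(N^{-1/2})$ for the even value $n=N$, and exactly $1/2$ for $n=N+1$. For large $N$, the limiting stopping rate thus falls by $\Theta(N^{-7/2})$ when the particle is added. The strict inequality persists for small $\delta>0$. ∎
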